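# Large Margin DAGs: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the margin bound of Platt, Cristianini and Shawe-Taylor for Decision Directed Acyclic Graphs (DDAGs). All the hyperplanes of the graph are collected in one vector $u$, which is compared with two mirror-image Gaussian perturbations, $u+g$ and $u-g$. The tools are Markov's inequality, a change of variables, the inequality $(a+b)/2\ge\sqrt{ab}$, and the normal tail bound. No double sample, covering number, combinatorial dimension or PAC-Bayes theorem is needed. The proof applies in infinite-dimensional feature spaces, and it improves the original bound by a logarithmic factor.

## 1 Introduction

A DDAG decides among $N$ classes by consulting some of $K=N(N-1)/2$ two-class classifiers. Platt, Cristianini and Shawe-Taylor [12, Theorem 1] showed that when these classifiers are hyperplanes, their training margins control the error of the graph in any dimension. Their proof passes to a double sample, estimates fat-shattering dimensions, and sums over $m^K$ patterns of margins, where $m$ is the sample size. Its central lemma is left to be reconstructed from earlier work, which rests on the covering theorem of Alon et al. [1].

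Fakcharoenphol and Kijsirikul [3] gave an elementary analysis of DDAGs that treats the nodes as black boxes. A margin bound for the nodes must then come from elsewhere. Also, adding up $K$ two-class bounds gives a confidence term $K\log(K/\delta)$, whereas in [12] the term $\log(1/\delta)$ appears only once.

For a single hyperplane, the simplest proofs we know are PAC-Bayesian. McAllester [11] bounded the average error of a set of consistent classifiers in terms of its prior mass. Herbrich and Graepel [6] used a set symmetric about the given hyperplane, but obtained a bound that depends on the dimension. Langford and Shawe-Taylor [8] removed that dependence with a shifted Gaussian, and Biggs and Guedj [2] gave a streamlined hard margin version. These proofs first bound the error of a randomized classifier by a general theorem, and then transfer the result to the original classifier.

Our proof borrows the prior average from [11], the symmetry from [6] and the Gaussian from [8]. Its contribution is to let one pair of points, $u\pm g$, do two jobs. In the product of their Gaussian densities, the cross terms cancel. At the same time, every mistake of $u$ is a mistake of one of the two. A single geometric mean therefore replaces both the general theorem and the transfer.

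Section 2 recalls the architecture. Section 3 states our bound and derives the theorem of [12] from it. Section 4 compares the available proofs, and the Appendix gives ours in full.

## 2 Decision DAGs

The input space is $\mathbb R^n$ or $\ell^2$, so every separable feature space is covered. The sample consists of $m$ independent examples $(x,y)$, with $y\in\{1,\dots,N\}$, drawn from a distribution $P$ whose inputs lie in a ball of radius $R>0$. We put the origin at the center of that ball, which alters the thresholds but not the margins.

**Definition 1** *A Perceptron DDAG $G$ has one node for each pair of classes $i<j$, carrying a function $h_{ij}(x)=\langle w_{ij},x\rangle-\theta_{ij}$ with $\|w_{ij}\|=1$. On input $x$, all classes begin as candidates. While the candidates are $i,\dots,j$ with $i<j$, class $j$ is discarded if $h_{ij}(x)>0$ and class $i$ if $h_{ij}(x)<0$, with ties broken by any fixed rule. The output is the surviving class.*

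This is the list form of the definition in [12]. Say that the $ij$-node *favors* $i$ where its function is positive, and $j$ where it is negative. A class can be discarded only at a node that involves it. This gives the only property of the graph that we need:

$$\text{if every node involving } y \text{ favors } y \text{ at } x, \text{ then } G(x)=y. \tag{1}$$

## 3 Analysis of Generalization

As in [12], we consider graphs that *separate* the sample, meaning that each $ij$-node favors the true class on all sample points of classes $i$ and $j$. The margin $\gamma_{ij}$ is the least value of $|h_{ij}|$ on those points, or $\infty$ if there are none. Write

$$D'=\sum_{i<j}\frac1{\gamma_{ij}^2},\qquad \epsilon(G)=P\{G(x)\ne y\}.$$

**Theorem 1** *Let $0<\delta<1$. With probability greater than $1-\delta$, every Perceptron DDAG $G$ that separates the sample satisfies*

$$\epsilon(G)\le\frac1m\left(34R^2D'\ln(4m)+5K+2\ln\frac1\delta\right).$$

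**Proof**: see Appendix. □

The hyperplanes and their margins may depend on the sample in any way. The main theorem of [12] follows by comparing terms, with logarithms to base $2$ or $e$.

**Corollary 2** *On the same event, every such $G$ satisfies*

$$\epsilon(G)<\frac1m\left(130R^2D'\log(4em)\log(4m)+2\log\frac{2(2m)^K}{\delta}\right). \tag{2}$$

*In particular, if $65R^2\ge1$, then*

$$\epsilon(G)<\frac{130R^2}{m}\left(D'\log(4em)\log(4m)+\log\frac{2(2m)^K}{\delta}\right). \tag{3}$$

**Proof**: Natural logarithms give the smaller bounds, so we use them. For $m\ge7$ we have $5<2\ln(2m)$, and Theorem 1 gives (2) term by term. For $m\le6$, the right side of (2) is at least $2\ln(4m)/m>1$. Finally, (2) implies (3) when $2\le130R^2$. □

Inequality (3) is printed in [12] with no condition on $R$. However, the proof there uses $65R^2\ge1$ tacitly, when its equation (3) places the factor $65R^2$ in front of the confidence term. Our (2) is the form without that step, and it holds for all $R$.

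Some condition is necessary, because (3) is false for small $R$. Take two classes on the line, with mass $1/3$ at each of the points $R$ (class 1), $R/2$ (class 2) and $-R$ (class 2). With probability $(2/3)^m$ the sample misses $R/2$. Then $h_{12}(x)=x$ separates it with margin $R$ and has error $1/3$. For $R=1/20$ and $\delta=2^{-m}$, the right side of (3) tends to $130R^2\log2\le0.325$. So for large $m$, (3) fails with probability greater than $\delta$.

## 4 Comparisons and Conclusions

Table 1 lists the steps of the original proof, of the two shortest related arguments we know, and of ours.

| Proof | Setting | Steps |
|---|---|---|
| Platt et al. [12] | DDAGs | double sample; permutation argument; covering theorem; fat-shattering bound; union over margins |
| Biggs and Guedj [2] | one hyperplane, no threshold | PAC-Bayes theorem; Gaussian relative entropy; coupling of margin losses; inversion of binary relative entropy; normal tail |
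| Høgsgaard [7] | two-class voting, margin fixed in advance | second sample consisting of errors; exchangeability; Rademacher bound on a VC dimension; Sauer's lemma |
| This paper | DDAGs | Markov's inequality; change of variables; $(a+b)/2\ge\sqrt{ab}$; normal tail |

Table 1: Steps in proofs of hard margin bounds

The closest argument is that of [2]. Markov's inequality and a change of measure are already part of the proof of the PAC-Bayes theorem quoted there. We keep these two steps and the tail bound, and need none of the others. Because we use only perturbations that fit the whole sample, no empirical error has to be estimated. The only fact needed about sampling is that $m$ draws miss an event of probability $L$ with probability $(1-L)^m$.

For two classes, the rate in Theorem 1 is not new. It appears in [2] with smaller constants, and Larsen and Schalburg [9] obtain the optimal logarithmic factor by a much longer argument. There are also bounds for the output of the perceptron algorithm [4] and for the maximal margin hyperplane [5]. These do not cover every separating hyperplane, as the theorem of [12] requires.

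In conclusion, the DDAG bound follows from one Gaussian average, which handles all nodes and all margins at once. Since the graph enters only through (1), Theorem 1 holds equally for the Max Wins and "AND" rules discussed in [12].

## 5 Appendix: Proof of Main Theorem

Fix $\sigma=R\sqrt{32\ln(4m)}$.

**Definition 2** *A parameter $v$ assigns to each node a real sequence $(v_0,v_1,v_2,\dots)$, with one entry for the offset and one for each input coordinate. The node then carries the score*

$$v_0+\frac1\sigma\sum_{k\ge1}v_kx_k .$$

*We say that $v$ fits $(x,y)$ if, at every node involving $y$, the score converges and its sign favors $y$. Let $L(v)$ be the probability under $P$ that $v$ does not fit $(x,y)$, and let $V$ be the set of parameters that fit the whole sample.*

Fitting is a Borel condition on $(v,x,y)$. Scores are linear in the parameter, so if $u+g$ and $u-g$ both fit an example, then so does $u$. Hence, for all parameters $u$ and $g$,

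$$L(u)\le L(u+g)+L(u-g). \tag{4}$$

From now on $g$ has independent standard normal entries. Norms and inner products of parameters run over all entries of all nodes. Recall that for square-summable $a$, the series $\sum_k a_kg_k$ converges almost surely and is centered normal with variance $\|a\|^2$. We use the classical Cameron–Martin change of variables (see [10]), and include its proof.

**Theorem 3** *If $\|u\|<\infty$ and $F\ge0$ is measurable, then*

$$\mathbb E_g\,F(g)=e^{-\|u\|^2/2}\;\mathbb E_g\!\left[F(u+g)\,e^{-\langle u,g\rangle}\right].$$

**Proof**: If $F$ depends on finitely many entries, substitute $g\mapsto u+g$ in the integral over those entries and expand the square in the density. The other entries contribute an independent factor of mean one on the right. The two sides thus define probability measures that agree on cylinder sets, so they are equal. □

**Lemma 4** *Let $p(u)=\Pr_g\{u+g\in V\text{ and }u-g\in V\}$. With probability greater than $1-\delta$ over the sample, every $u$ with $\|u\|<\infty$ and $p(u)>0$ satisfies*

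$$mL(u)\le\|u\|^2+2\ln\frac1{\delta\,p(u)}.$$

**Proof**: Let $F(v)=e^{mL(v)}$ for $v\in V$, and $F(v)=0$ otherwise. For fixed $v$, the mean of $F(v)$ over samples is $e^{mL(v)}(1-L(v))^m\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_gF(g)\le1/\delta$ with probability greater than $1-\delta$.

Fix such a sample, and take any $u$. Average the formula of Theorem 3 with its copy under $g\mapsto-g$, apply $(a+b)/2\ge\sqrt{ab}$, and then use (4):

$$
\begin{aligned}
\frac{e^{\|u\|^2/2}}{\delta}
&\ge\mathbb E_g\,\frac{F(u+g)\,e^{-\langle u,g\rangle}+F(u-g)\,e^{\langle u,g\rangle}}2\\
&\ge\mathbb E_g\sqrt{F(u+g)\,F(u-g)}\\
&\ge p(u)\,e^{mL(u)/2}.
\end{aligned}
$$

Taking logarithms finishes the proof. □

The first paragraph of this proof is the customary opening of a PAC-Bayesian argument. Averaging over $\pm g$ is the device behind Borell's inequality for shifts of symmetric sets (see [10]). It remains to choose $u$.

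**Proof of Main Theorem**: Take a sample for which the conclusion of Lemma 4 holds, and let $G$ separate it. At a node with weight vector $w$, threshold $\theta$ and margin $\gamma$, let $u$ be $(-\theta,\sigma w)/\gamma$, or zero if $\gamma=\infty$. The scores of $u$ are $h_{ij}/\gamma_{ij}$, so $\epsilon(G)\le L(u)$ by (1).

A sample point attaining a finite margin shows that $|\theta|\le R+\gamma$, and so $\theta^2\le2R^2+2\gamma^2$. Summing over the nodes,

$$\|u\|^2\le(\sigma^2+2R^2)D'+2K\le34R^2D'\ln(4m)+2K.$$

Next consider the score of $g$ at one node. Its offset satisfies $|g_0|\le3/4$ with probability at least $1/2$. The rest of the score is independent of $g_0$, and at each sample point it is centered normal with variance at most $R^2/\sigma^2$. It therefore reaches $1/4$ in absolute value with probability at most $2e^{-\sigma^2/(32R^2)}=1/(2m)$. So, with probability at least $\frac12\cdot\frac12$, the score of $g$ at this node lies in $(-1,1)$ on all $m$ sample points.

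By independence, this happens at all nodes with probability at least $4^{-K}$. In that case both $u+g$ and $u-g$ fit the sample, because each relevant score of $u$ has the correct sign and absolute value at least $1$. Thus $p(u)\ge4^{-K}$, and Lemma 4 gives

$$m\,\epsilon(G)\le34R^2D'\ln(4m)+(2+2\ln4)K+2\ln\frac1\delta .$$

Since $2+2\ln4<5$, Theorem 1 follows. □

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.

[2] F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. In *AISTATS*, 2022. arXiv:2107.03955.

[3] J. Fakcharoenphol and B. Kijsirikul. Constructing multiclass learners from binary learners: A simple black-box analysis of the generalization errors. In *Algorithmic Learning Theory*, LNCS 3734. Springer, 2005.

[4] T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. In *Advances in Neural Information Processing Systems*, volume 13. MIT Press, 2001.

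[5] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[6] R. Herbrich and T. Graepel. A PAC-Bayesian margin bound for linear classifiers: Why SVMs work. In *Advances in Neural Information Processing Systems*, volume 13. MIT Press, 2001.

[7] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[8] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems*, volume 15, pages 439–446. MIT Press, 2003.

[9] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[10] M. Lifshits. *Lectures on Gaussian Processes*. Springer, 2012.

[11] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[12] J. C. Platt, N. Cristianini, and J. Shawe-Taylor. Large margin DAGs for multiclass classification. In *Advances in Neural Information Processing Systems*, volume 12, pages 547–553. MIT Press, 2000.
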